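\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Which ReLU Architectures Have No Bad Local Minima Inside Their Cells?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a one-hidden-layer ReLU network with a convex loss, every differentiable local minimum is known to be global in its activation cell. We determine all feedforward architectures with biases and one output, of any depth and with any skip connections, that have this property. They are those in which the sets of input--output paths through the hidden neurons are pairwise nested or disjoint, and no hidden neuron with two outgoing edges depends on two inputs. Every other architecture fails on an open set of inputs with labels $\pm1$, for the squared loss and the logistic loss alike. For two hidden layers, we also find the largest number of local minimum values in one cell, up to a constant factor in the exponent. When the input dimension and both widths equal $K$, it is $2^{\Theta(K^2)}$.
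\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} training samples cut the weight space of a ReLU network into cells, on each of which the activation pattern is constant and the loss is smooth. Bad local minima are known to exist \cite{SS,YSJ,He}. To understand where they come from, one would like to know whether they arise only because some cells are worse than others, or whether a single cell can already contain them.

For one hidden layer and one output, Liu \cite[Theorem 1]{Liu} and He, Wang and Tao \cite{He} proved that every local minimum inside a cell is global in that cell, for all data and all smooth convex losses. Both proofs multiply the two layers of weights together and obtain a convex problem. In deeper networks the corresponding products satisfy nonlinear relations, and the argument stops. To our knowledge, it has not been determined for which architectures the conclusion survives, or how badly it can fail.

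We answer both questions for networks with one output.
\begin{itemize}
\item We extend the theorem to a combinatorially defined class of architectures, which we call tame (Theorem~\ref{thm:pos}). It includes all networks, of any depth, in which each hidden neuron has one outgoing edge. It also includes some networks that branch.
\item We prove that the class cannot be enlarged (Theorem~\ref{thm:neg}). Every other architecture has a local minimum that is not global in its own cell, for an open set of inputs with labels $\pm1$ and for each of the usual smooth losses.
\item We count local minimum values in one cell, for the squared loss, $d\ge3$ inputs and two hidden layers of widths $K,M\ge2$ (Theorem~\ref{thm:count}). The maximum is $\exp\Theta(Km\log(2n/m))$, where $m=\min(d,M)$ and $n=\max(d,M)$. It jumps from $1$ to at least $d^{K-1}$ when the second hidden layer grows from one neuron to two.
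\end{itemize}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:pos} and~\ref{sec:neg} prove the two halves of the classification, and Section~\ref{sec:count} counts local minima. Two auxiliary lemmas are proved in Section~\ref{sec:missing}. Earlier work is discussed in Section~\ref{sec:related}.

\section{Feedforward ReLU Network Model and Preliminaries}\label{sec:model}

\subsection{Networks and Cells}

An \emph{architecture} $G$ is a finite directed acyclic graph with at least one edge, no multiple edges, and a single sink $o$, the output. Its $d$ sources are the inputs, and its other nodes are hidden neurons. The parameter $\theta$ consists of a weight $w_{uv}$ for each edge and a bias $b_v$ for each non-input node. Given $x\in\R^d$, the values $h_u$ of the inputs are the coordinates of $x$, and
\[
a_v=b_v+\sum_{u\to v}w_{uv}h_u,\qquad h_v=[a_v]_+\ \ (v\text{ hidden}),\qquad f_\theta(x)=a_o .
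\]
For samples $(x_i,y_i)$, $i\in[N]=\{1,\dots,N\}$, the training loss is
\[
L(\theta)=\frac1N\sum_{i=1}^N l(f_\theta(x_i),y_i).
\]
Throughout, $l$ is convex and differentiable in its first argument. Differentiability is also used in the proof in \cite{Liu}.

A pattern of \emph{gates} $I_{iv}\in\{0,1\}$ defines a \emph{cell}: the open set of $\theta$ with $a_v(x_i)>0$ when $I_{iv}=1$ and $a_v(x_i)<0$ when $I_{iv}=0$. Following \cite{Liu}, a \emph{differentiable local minimum} is a local minimum of $L$ that lies in a cell. We \emph{freeze} the gates by using $h_v=I_{iv}a_v$ on sample $i$. The resulting prediction vector $F(\theta)\in\R^N$ is a polynomial map defined for all $\theta$, and it equals $(f_\theta(x_i))_i$ on the cell.

\subsection{Tame Architectures}

A \emph{route} is a directed path from an input to $o$. Let $\Pi_v$ be the set of routes through $v$. A \emph{fork} is a hidden neuron with at least two outgoing edges.

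\begin{defn}
An architecture is \emph{tame} if
\begin{itemize}
\item[(T1)] for all hidden neurons $v,t$, the sets $\Pi_v$ and $\Pi_t$ are nested or disjoint, and
\item[(T2)] no fork can be reached from two different inputs.
\end{itemize}
\end{defn}

An architecture without forks is tame, because $\Pi_v\subseteq\Pi_t$ whenever $t$ follows the hidden neuron $v$ on a route. Inputs may feed any number of neurons at any depth. We will use the following observation twice:
\begin{equation}\label{eq:fork}
\text{every fork $v$ has a hidden child $t$ that some path from $v$ to $o$ avoids.}
\end{equation}
Indeed, take the first child $t$ in a topological order, and leave $v$ through another child.

\subsection{B\'ezout's Inequality}

Define the degree of a complex affine algebraic set as the sum of the degrees of its irreducible components. Then $\deg(V\cap V')\le\deg V\cdot\deg V'$ \cite[Theorem 1]{Heintz}. We also use the classical fact that the Segre--Veronese embedding of $\mathbb P^a\times\mathbb P^b$ by forms of bidegree $(2,1)$ has degree $2^a\binom{a+b}{a}$.

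\section{In Tame Architectures All Differentiable Local Minima Are Global in Their Cells}\label{sec:pos}

At a stationary point, the gradient of the loss with respect to the predictions is orthogonal to the image of the differential of $F$. At a local minimum of a tame network, it is orthogonal to the whole image of $F$. No weight is assumed to be nonzero.

\begin{lemma}\label{lem:orth}
Let $G$ be tame, let $\theta^*$ lie in a cell with frozen prediction map $F$, and let $\Phi:\R^N\to\R$ be differentiable. Suppose that $\theta^*$ is a local minimum of $\Phi\circ F$, and put $r=\nabla\Phi(F(\theta^*))$. Then $r\cdot F(\theta)=0$ for all $\theta$.
\end{lemma}

\begin{thm}\label{thm:pos}
If $G$ is tame, then for all samples every differentiable local minimum of $L$ is a global minimum of $L$ on its cell. If $G$ has no forks, this remains true when any of the biases are omitted.
\end{thm}

Networks with one hidden layer have no forks, so the second statement contains the globalness theorem of \cite{Liu}.

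\subsection{Proofs of Lemma~\ref{lem:orth} and Theorem~\ref{thm:pos}}

\begin{lemma}\label{lem:dec}
A tame architecture with a hidden neuron is obtained from tame architectures with fewer edges in one of three ways:
\begin{itemize}
\item[(S)] $f=f_1+f_2$, where the two parts share no edge or hidden neuron and their output biases are added;
\item[(A)] $f=z[f']_++b$;
\item[(B)] $d=1$ and $f(x)=f'([wx+b]_+)$.
\end{itemize}
If it has no forks, (S) or (A) applies and the parts have no forks.
\end{lemma}

\begin{proof}
If the edges split into two nonempty sets that share no hidden neuron, we are in case (S), and both parts inherit (T1) and (T2). Otherwise no edge joins an input to $o$, and the hidden neurons induce a connected graph.

Choose a hidden $v$ with $\Pi_v$ maximal. If $u,t$ are adjacent hidden neurons and $\Pi_u\subseteq\Pi_v$, then $\Pi_t$ meets $\Pi_v$, so $\Pi_t\subseteq\Pi_v$ by (T1). By connectedness, $v$ lies on every route. Replace $v$ by the last hidden neuron that lies on every route.

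If $v$ is not a fork, its only child lies on every route and must be $o$. Then $v$ is the only parent of $o$, and deleting $o$ gives (A).

If $v$ is a fork, then $d=1$ by (T2). Take $t$ as in \eqref{eq:fork}. Any path from the input to $v$ can be joined to any path from $v$ to $o$. If some route missed a hidden ancestor $u$ of $v$, there would thus be routes through both $u$ and $t$, through $u$ only, and through $t$ only, against (T1). So the first hidden neuron among $v$ and its ancestors lies on every route. It is the only child of the input and has no other parent. Deleting the input gives (B).

In (A) and (B) the routes of the smaller graph correspond bijectively to those of $G$, and it is again tame.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orth}]
We use induction on the number of edges, for all samples and all $\Phi$ at once. As in \cite{LvB,Liu}, we use that a point close to $\theta^*$ with the same predictions is again a local minimum, with the same $r$. Without hidden neurons, $F$ is linear and the claim is the vanishing of the gradient. Otherwise we apply Lemma~\ref{lem:dec}.

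\emph{Case (S).} Split the output bias and write $F=F_1(\theta_1)+F_2(\theta_2)$. The induction hypothesis for $\Phi(\,\cdot+F_2(\theta_2^*))$ gives $r\cdot F_1\equiv0$. Likewise $r\cdot F_2\equiv0$.

\emph{Case (A).} Here $F=zDF'(\psi)+b\mathbf 1$, where $D$ is the diagonal matrix of gates of the last hidden neuron. Differentiating in $b$ gives $r\cdot\mathbf 1=0$. If $z^*\ne0$, the induction hypothesis for $p\mapsto\Phi(z^*Dp+b^*\mathbf 1)$ gives $Dr\cdot F'\equiv0$. If $z^*=0$, then every $\psi$ near $\psi^*$ gives a local minimum with the same $r$. Differentiating there in $z$ gives $Dr\cdot F'(\psi)=0$ on an open set, hence identically.

\emph{Case (B).} Write $\theta=(w,b,\psi)$, and let $g_i$ be the gate of the first neuron on sample $i$. With the gates of sample $i$ frozen, the smaller network maps $h$ to $\alpha_i(\psi)h+\beta_i(\psi)$. Hence
\[
r\cdot F=wT_1+bT_0+\sum_i r_i\beta_i,\qquad
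T_1=\sum_i r_i\alpha_ig_ix_i,\qquad T_0=\sum_i r_i\alpha_ig_i .
\]
Consider any point near $\theta^*$ with the same predictions, and let $w,b$ be its first two coordinates. The induction hypothesis, applied with the samples $g_i(wx_i+b)$, shows that $r\cdot F(w,b,\psi)=0$ for all $\psi$. Every monomial of $\beta_i$ contains a bias, and no monomial of $\alpha_i$ does. So for such $w,b$ we have, as polynomials in $\psi$,
\begin{equation}\label{eq:ind}
wT_1+bT_0\equiv0,\qquad \sum_i r_i\beta_i\equiv0 .
\end{equation}
It remains to prove $T_0\equiv0$ and $T_1\equiv0$.

Define $\psi^\tau$ as follows: for each edge leaving the input of the smaller network, add $\tau$ times its weight to the bias at its head. This has the same effect as replacing $h$ by $h+\tau$. Thus $\alpha_i(\psi^\tau)=\alpha_i(\psi)$ and $\beta_i(\psi^\tau)=\beta_i(\psi)+\tau\alpha_i(\psi)$, and \eqref{eq:ind} gives $\sum_ir_i\alpha_i\equiv0$.

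If all $g_i=1$, this says $T_0\equiv0$. Otherwise, the samples with $g_i=0$ all send $h=0$ to the smaller network. They therefore have the same gates and the same polynomial $\alpha_i=\alpha_\circ$. So $T_0=-R\alpha_\circ$ with $R=\sum_{g_i=0}r_i$. Along the curve $(w^*,b^*+\tau,(\psi^*)^{-\tau})$, prediction $i$ changes by $-\tau(1-g_i)\alpha_\circ(\psi^*)$. If $\alpha_\circ(\psi^*)\ne0$, stationarity gives $R=0$. If $\alpha_\circ(\psi^*)=0$, the predictions are constant on the curve, so \eqref{eq:ind} holds with $w=w^*$ and all $b$ near $b^*$. Either way $T_0\equiv0$.

If $w^*\neq0$, then \eqref{eq:ind} now gives $T_1\equiv0$. If $w^*=0$, all samples have the same gates and the same polynomial $\alpha_i=\alpha$, so $T_1=\alpha\sum_ir_ig_ix_i$. When $\alpha(\psi^*)\ne0$, stationarity in $w$ makes this sum zero. When $\alpha(\psi^*)=0$, we can move $w$ away from zero without changing the predictions, and \eqref{eq:ind} gives $T_1\equiv0$.
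\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Take $\Phi(p)=\frac1N\sum_il(p_i,y_i)$. For $\theta$ in the cell of $\theta^*$, convexity and Lemma~\ref{lem:orth} give
\[
L(\theta)\ge L(\theta^*)+r\cdot\bigl(F(\theta)-F(\theta^*)\bigr)=L(\theta^*).
\]
Without forks, only (S) and (A) occur in the induction. Neither case needs any bias to be present.
\end{proof}

\section{All Other Architectures Have Bad Local Minima Inside a Cell}\label{sec:neg}

Call $l$ \emph{regular} if the functions $l_\pm=l(\cdot,\pm1)$ are twice differentiable at $0$, with $l_+'(0)<0<l_-'(0)$ and $l_\pm''(0)>0$. The squared, logistic, exponential and squared hinge losses are regular.

\begin{thm}\label{thm:neg}
Suppose that $G$ is not tame and $l$ is regular. Then there are $N$, labels $y\in\{\pm1\}^N$ and a nonempty open set of input tuples $(x_1,\dots,x_N)$ with the following property. For each tuple, some connected component of a cell contains a local minimum $\theta^*$ and a point $\theta'$ with $L(\theta')<L(\theta^*)$.
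\end{thm}

Thus tameness is necessary even if the conclusion of Theorem~\ref{thm:pos} is required only for one regular loss and almost all inputs.

\begin{cor}
Consider a fully connected network with hidden widths $K_1,\dots,K_H$ and a regular loss. For $d\ge2$, differentiable local minima are global in their cells for all samples if and only if $K_2=\dots=K_H=1$. For $d=1$, this holds if and only if at most one hidden layer has width greater than one.
\end{cor}

\begin{proof}
(T1) fails exactly when two hidden layers have width at least two. (T2) fails exactly when $d\ge2$ and $K_j\ge2$ for some $j\ge2$.
\end{proof}

\subsection{Traps}

It is convenient to work first with weighted squared errors and real targets. Let $X\subset\R^d$ be finite and let $C$ be a cell for $X$. A \emph{weighted error} is a function
\[
Q(\theta)=\sum_{x\in X}\rho_x\bigl(f_\theta(x)-Y_x\bigr)^2,\qquad \rho_x\ge0,\quad Y_x\in\R .
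\]
For $\theta\in C$, let $J(\theta)$ be the list of affine functions that agree with $f_\theta$ near the points of $X$. A compact set $S\subset C$, together with a nonempty compact subset $\partial S$ called its rim, is a \emph{trap} for $Q$ if
\begin{itemize}
\item[(i)] each point of $S\setminus\partial S$ has a neighborhood $O\subset C$ in the full parameter space with $J(O)\subseteq J(S)$, and
\item[(ii)] $\min_SQ<\min_{\partial S}Q$.
\end{itemize}
The \emph{level} of the trap is $\min_SQ$. The next lemma is proved in Section~\ref{sec:missing}.

\begin{lemma}\label{lem:transfer}
Let a compact connected subset of $C$ contain traps $S_1,\dots,S_k$ for $Q$, with levels $q_1,\dots,q_k$, and a point at which $Q=q_0$. Let $l$ be regular. Then there are labels $\pm1$ and a nonempty open set of input tuples for each of which the following holds. One connected component of a cell contains a point $\theta_0$ and local minima $\theta_1,\dots,\theta_k$ of $L$, such that $L(\theta_i)<L(\theta_j)$ whenever $q_i<q_j$.
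\end{lemma}

\subsection{Proof of Theorem~\ref{thm:neg}}

We show that the predictions on some cell form a curved set, and that any curvature produces a trap.

\begin{lemma}\label{lem:minor}
If $G$ is not tame, there are a finite set $X$, a nonempty cell $C$ for $X$, and a linear map $\Delta:\R^X\to\R^{2\times2}$ with the following properties. On $C$, the predictions $F$ determine $J$. The four entries of $\Delta F$ are linearly independent polynomials without constant term, and $\det\Delta F\equiv0$.
\end{lemma}

\begin{proof}
If (T1) fails, take a violating pair $v,t$, with $v$ before $t$ on a common route. If (T1) holds, take a fork $v$ reached from two inputs, and take $t$ as in \eqref{eq:fork}. In this second case (T1) forces $\Pi_t\subseteq\Pi_v$.

The weight of a path is the product of its edge weights. Let $p$ be the total weight of the paths from $v$ to $o$ that avoid $t$, and $q$ the total weight of those through $t$. In both cases $p$ and $q$ are nonzero polynomials with no common monomial.

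Freeze the gates of $v,t$ at $g,g'$ and all other gates at $1$. Call the resulting affine function $f^{gg'}$, and write $a_v=s\cdot x+\beta$. Then
\begin{equation}\label{eq:jump}
f^{10}-f^{00}=p\,(s\cdot x+\beta),\qquad f^{11}-f^{01}=(p+q)(s\cdot x+\beta).
\end{equation}
The polynomial $\beta$ and the polynomials $s_j$, for inputs $j$ that reach $v$, are nonzero, and no two of them share a monomial. They involve none of the variables of $p$ and $q$.

We realize the patterns we need on the segment $x=\tau(1,\dots,1)$, $|\tau|\le1$. Give the edges leaving $v$ the weight $\kappa$ and all other edges the weight $1$. Choosing the biases in topological order, we can make all hidden neurons other than $v,t$ strictly active on the segment, and arrange that
\[
a_v=A\tau,\qquad a_t=A'\tau+\kappa A''[A\tau]_++\eta
\]
for any prescribed $\eta$. Here $A>0$ counts the paths from the inputs to $v$, $A'$ counts those from the inputs to $t$ that avoid $v$, and $A''>0$ counts those from $v$ to $t$.

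If (T1) fails, then $A'>0$. Take $\kappa$ with $A'+\kappa AA''<0$, and $\eta>0$ small. Then $a_t$ is positive near $\tau=0$ and negative at $\tau=\pm1$, so all four patterns $gg'$ occur. By \eqref{eq:jump}, the matrix $(p,q)^T(s_j,\beta)$ is a linear function of the coefficients of the four affine functions. We choose an input $j$ that reaches $v$.

If (T1) holds, then $A'=0$. Take $\kappa=1$ and $\eta<0$ close to zero. The patterns $00$, $10$ and $11$ occur. Every path from an input to $t$ passes through $v$, so $f^{01}$ and $f^{00}$ have the same gradient. By \eqref{eq:jump}, the matrix $(p,q)^T(s_j,s_{j'})$ is a linear function of the gradients of $f^{00},f^{10},f^{11}$. We choose two inputs $j\ne j'$ that reach $v$.

For each pattern used, put into $X$ a set of $d+1$ affinely independent points that have this pattern and nonzero preactivations. Let $C$ be the cell of the chosen parameter. The coefficients of the affine functions are then linear functions of $F$. The matrix constructed above is singular, and its entries are nonzero, have no constant term and share no monomial.
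\end{proof}

\begin{lemma}\label{lem:curved}
Let $\varphi$ be a smooth non-affine function on an open ball $V\subset\R^k$. For suitable positive weights and real targets, the function
\[
\sum_{i=1}^k\rho_i(u_i-Y_i)^2+\rho\,(\varphi(u)-Y)^2
\]
has a strict local minimum that is not global on $V$.
\end{lemma}

\begin{proof}
Choose a minimal set $E\subseteq[k]$ such that the $E\times E$ block $H$ of the Hessian of $\varphi$ is not identically zero. Either $|E|=1$, or $|E|=2$ and $H$ has zero diagonal. The partial gradient $g=\nabla_E\varphi$ cannot vanish on the whole open set where $H\ne0$. After translating, we may assume that $\varphi(0)=0$ and that $g$ and $H$, from now on evaluated at $0$, are nonzero.

Choose $c\in\R$ so that the nonzero entries of $cH$ equal $1$. Choose $v\in\R^E$ with positive entries and $g\cdot v\neq0$. Then $cHv$ has positive entries and $v^THv\ne0$. Up to an additive constant,
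\[
q(u)=\tfrac12\sum_i\rho_iu_i^2+\tfrac12\rho\,\varphi(u)^2-c\bigl(\varphi(u)-\nabla\varphi(0)\cdot u\bigr)
\]
has the required form whenever all weights are positive. Also $q(0)=0$ and $\nabla q(0)=0$. For $i\in E$ set
\[
\rho_i=\bigl((cHv)_i-\rho\,g_i\,(g\cdot v)\bigr)/v_i ,
\]
which is positive for small $\rho>0$.

The $E\times E$ block of $\nabla^2q(0)$ is $\operatorname{diag}(\rho_i)+\rho gg^T-cH$, and it annihilates $v$. It is positive semidefinite, because it is zero if $|E|=1$ and is singular with positive diagonal if $|E|=2$. The third derivative of $\tau\mapsto q(\tau v)$ at $0$ is
\[
3\rho\,(g\cdot v)(v^THv)-c\,D^3\varphi(0)[v,v,v].
\]
This vanishes for at most one $\rho$. Fix a small $\rho>0$ for which it does not. The first two derivatives vanish, so $q(\tau v)<0$ for some $\tau v\in V$.

Increase the $\rho_i$, $i\in E$, so slightly that this inequality persists. The $E\times E$ block becomes positive definite. Finally take the $\rho_i$, $i\notin E$, so large that $\nabla^2q(0)$ is positive definite. This does not change $q(\tau v)$.
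\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Take $X,C,\Delta$ from Lemma~\ref{lem:minor}, and a point of $C$ where the differential of $F$ has its maximal rank $k$. By the constant rank theorem, after ordering $X$ suitably, this point has an open neighborhood $O\subset C$ with
\[
F(O)=\{(u,\phi(u)):u\in V\}.
\]
Here $V\subset\R^k$ is an open ball, $\phi$ is smooth, and there is a smooth map $\sigma:V\to O$ with $F(\sigma(u))=(u,\phi(u))$.

Suppose that $\phi$ were affine, which includes the case $k=|X|$. Then $\Delta F(O)$ would be relatively open in an affine subspace of $\R^{2\times2}$. The entries of $\Delta F$ satisfy no nontrivial affine relation, so this subspace would be all of $\R^{2\times2}$. This contradicts $\det\Delta F\equiv0$.

Apply Lemma~\ref{lem:curved} to a non-affine coordinate of $\phi$. We obtain a weighted error $Q$ such that $Q\circ\sigma$ has a strict local minimum $u^*$ and a lower value elsewhere in $V$. For a small closed ball $B$ around $u^*$, the set $\sigma(B)$ with rim $\sigma(\partial B)$ satisfies (ii). It also satisfies (i): a parameter near $\sigma(u)$, with $u$ interior to $B$, has the same predictions as a point of $\sigma(B)$, and $F$ determines $J$. The trap and the lower point lie in the image under $\sigma$ of a closed ball in $V$. Lemma~\ref{lem:transfer} completes the proof.
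\end{proof}

\section{The Number of Local Minimum Values in a Cell}\label{sec:count}

Consider the fully connected network with $d$ inputs and two hidden layers, the first of width $K$ and the second of width $M$. Local minima come in continuous families, so we count their losses. For the squared loss, let $\nu(d,K,M)$ be the largest number of distinct values that $L$ takes at local minima in one cell. The maximum is over all finite samples with real labels and all cells.

\begin{thm}\label{thm:count}
Put $m=\min(d,M)$, $n=\max(d,M)$ and $\mu=\min(M-1,d+1)$. For all $d,K,M\ge1$,
\begin{equation}\label{eq:upper}
\nu(d,K,M)\le4^{K\mu}\binom{K(d+M)}{K\mu}.
\end{equation}
For $d\ge3$ and $K,M\ge2$,
\begin{equation}\label{eq:lower}
\nu(d,K,M)\ge\Bigl\lceil\frac{n}{m-1}\Bigr\rceil^{(m-1)(K-1)},
\end{equation}
and therefore $\log\nu=\Theta(Km\log(2n/m))$ with absolute constants. The lower bound holds for every regular loss, with labels $\pm1$, on an open set of inputs, and within one connected component of a cell.
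\end{thm}

The order of $\log\nu$ follows from the two bounds. Since $m/2\le\mu\le2m$, the right side of \eqref{eq:upper} is at most $(16en/m)^{2Km}$. Since $\lceil n/(m-1)\rceil\ge\max(2,n/m)$, the right side of \eqref{eq:lower} is at least $(2n/m)^{Km/8}$. In particular $\nu(d,K,1)=1$, while for $d,K\ge3$
\[
d^{K-1}\le\nu(d,K,2)\le\bigl(4e(d+2)\bigr)^K,\qquad 2^{(K-1)^2}\le\nu(K,K,K)\le16^{K^2}.
\]
In both proofs, $U_{kj}$ and $c_k$ are the weights and biases of the second hidden layer, and $z_k$ are the output weights.

\subsection{Proof of the Upper Bound}

\begin{lemma}\label{lem:bezout}
A polynomial $P(t,w)$ of degree at most two in $t\in\mathbb C^a$ and at most two in $w\in\mathbb C^b$ has at most $4^{\min(a,b)}\binom{a+b}{a}$ critical values.
\end{lemma}

\begin{proof}
By symmetry assume $a\le b$. Embed $\mathbb C^a\times\mathbb C^b$ by all nonconstant monomials of degree at most two in $t$ and at most one in $w$. The image is an affine chart of the Segre--Veronese variety, of degree $2^a\binom{a+b}a$. In the new coordinates, the $b$ equations $\nabla_wP=0$ have degree at most one, and the $a$ equations $\nabla_tP=0$ have degree at most two. By B\'ezout's inequality the critical set has at most $4^a\binom{a+b}a$ irreducible components. On each of them $P$ is constant, since $dP$ vanishes on its smooth locus, which is connected and dense.
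\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Fix a cell, with gates $I_{ij}$ in the first layer and $I'_{ik}$ in the second. Let $w_j\in\R^{d+1}$ hold the incoming weights and bias of first-layer neuron $j$, and put $u_j=(z_kU_{kj})_k\in\R^M$. Define bilinear maps $B_j$ by
\[
B_j(u,w)_i=\Bigl(\sum_kI'_{ik}u_k\Bigr)I_{ij}\;w\cdot(x_i,1).
\]
Let $Z\subseteq\R^N$ be spanned by $\mathbf 1$ and the columns of $I'$. Then $F$ is the sum of $\sum_jB_j(u_j,w_j)$ and a vector of $Z$ that depends only on $z$, $c$ and the output bias. With $\pi$ the orthogonal projection onto $Z^\perp$, put
\[
P(u,w)=\frac1N\Bigl\|\pi\Bigl(\sum_jB_j(u_j,w_j)-y\Bigr)\Bigr\|^2 .
\]

At a local minimum let $r=\frac2N(F-y)$. Holding the first layer fixed leaves a network with one hidden layer. Lemma~\ref{lem:orth} for that network gives $r\perp Z$ and $r\cdot B_j(\cdot,w_j)\equiv0$. Stationarity in $w_j$ gives $r\cdot B_j(u_j,\cdot)\equiv0$. Hence $(u,w)$ is a critical point of $P$, and $P=L$ there.

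If $u_j=0$, then $w_j$ can move in an open set without changing the predictions, so $r\cdot B_j\equiv0$. We may then replace $(u_j,w_j)$ by $(u,0)$ for any $u\ne0$, and still have a critical point of $P$ with the same value. So we may assume that all $u_j\ne0$.

Given finitely many such critical points, choose a linear form $\chi$ on $\R^M$ that vanishes at none of their vectors $u_j$. The symmetries $(u_j,w_j)\mapsto(u_j/\tau,\tau w_j)$ of $P$ move them into the affine subspace $\chi(u_1)=\dots=\chi(u_K)=1$. They are critical points of the restriction of $P$ to this subspace. Lemma~\ref{lem:bezout} with $a=K(M-1)$ and $b=K(d+1)$ gives \eqref{eq:upper}.
\end{proof}

\subsection{Proof of the Lower Bound}

All first-layer neurons but one will carry their own weighted rank-one approximation problem. Say that a compact box is a \emph{well} of a continuous function if the minimum over the box is attained only in its interior. The next lemma is proved in Section~\ref{sec:missing}.

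\begin{lemma}\label{lem:star}
Let $R\ge1$ and $\kappa_0,\dots,\kappa_R,\delta>0$. There is a function of the form
\[
\sum_{i=0}^R\rho_i(t_i-Y_i)^2+\sum_{i=1}^R\rho'_i(t_0t_i-Y_i')^2,\qquad\rho_i,\rho_i'>0,
\]
with wells $D_0,\dots,D_R\subset(1,\infty)^{R+1}$, whose minimum on $D_i$ is within $\delta$ of $\sum_{j\ne i}\kappa_j$.
\end{lemma}

\begin{proof}[Proof of \eqref{eq:lower}]
\emph{Step 1: a function with many wells.} For each $j<K$ take two lists of \emph{free variables},
\[
\lambda_{2j},\dots,\lambda_{Mj}\qquad\text{and}\qquad v_{j2},\dots,v_{jd}.
\]
Put $R=\lfloor(n-1)/(m-1)\rfloor$, so that $R+1=\lceil n/(m-1)\rceil$. For each $j$ form $m-1$ disjoint groups, each with one variable $t_0$ from the shorter list and $R$ variables from the other list.

Assign to each group a function from Lemma~\ref{lem:star}. Take the numbers $\kappa_i$, over all groups, to be distinct terms of $1,2,4,\dots$, and take $\delta<1/(2mK)$. Assign to each unused variable $t$ the function $(t-3)^2$, with well $[2,4]$. Let $W$ be the sum of all these functions.

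Products of wells are wells of $W$. This gives $(R+1)^{(m-1)(K-1)}$ wells, with distinct minima by the uniqueness of binary expansions. They lie in a compact box $\Omega$ on which all coordinates exceed $1$. With the convention $\lambda_{1j}=v_{j1}=1$, we can write
\begin{equation}\label{eq:W}
W=\sum_{j<K}\sum_{k=1}^M\sum_{i=1}^d\rho_{jki}(\lambda_{kj}v_{ji}-Y_{jki})^2,\qquad\rho_{jki}\ge0 .
\end{equation}

\emph{Step 2: the inputs.} Write $x=(s,\xi)\in\R\times\R^{d-1}$. Since $d\ge3$, there are distinct unit vectors $\eta_1,\dots,\eta_{K-1}\in\R^{d-1}$. Choose $0<\epsilon_0<1/2$ with $\eta_j\cdot\eta_{j'}\le1-2\epsilon_0$ for $j\neq j'$.

In the hyperplane $\eta_j\cdot\xi=1$, choose affinely independent points $\xi_{j1}=\eta_j,\xi_{j2},\dots,\xi_{j,d-1}$ within distance $\epsilon_0$ of $\eta_j$. Put $\xi_{jd}=(1+\epsilon)\eta_j$, where $0<\epsilon<\epsilon_0$ is fixed below. The set $X$ consists of
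\begin{itemize}
\item for each $j<K$, the points $x_{jki}=(k,\xi_{ji})$, $k\in[M]$, $i\in[d]$, and $x_j'=(5/4,\eta_j)$, which together form \emph{cluster} $j$;
\item for each $k\in[M]$, a set $X_k$ of $d+1$ affinely independent points within distance $1/4$ of $(k,0)$.
\end{itemize}
\emph{Slab} $k$ consists of the points of $X$ with $|s-k|\le1/4$.

For $v\in\R^d$ let $A_{j,v}$ be the affine function of $\xi$ with value $v_i$ at $\xi_{ji}$. Then
\begin{equation}\label{eq:cap}
A_{j,v}(\xi)=A'_{j,v}(\xi)+\frac{v_d-v_1}{\epsilon}\,(\eta_j\cdot\xi-1),
\end{equation}
where $A'_{j,v}$ interpolates $v_1,\dots,v_{d-1}$, is constant in the direction $\eta_j$, and does not depend on $\epsilon$.

\emph{Step 3: the cell.} Let $\mathcal A$ be the affine space of parameters in which all $z_k$ and all $U_{1j}$ equal $1$, and the biases of the output and of first-layer neuron $K$ are zero. We put coordinates on $\mathcal A$ as follows. First-layer neuron $j<K$ has preactivation $A_{j,v_j}(\xi)+\omega_j(s-1)$, neuron $K$ has preactivation $w\cdot x$, and
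\[
\lambda_{kj}=\sum_{\ell\le k}U_{\ell j},\qquad\gamma_k=\sum_{\ell\le k}c_\ell .
\]
Thus $\lambda_{1j}=1$. Besides the free variables, the coordinates are $\zeta=(v_{j1},\omega_j,w,\lambda_{kK},\gamma_k)$. For $T>0$ define $\zeta^*$ by
\[
v_{j1}=1,\qquad\omega_j=0,\qquad w=(T,0),\qquad\lambda_{kK}=k,\qquad\gamma_k=-Tk^2/2 .
\]

Suppose that $\zeta=\zeta^*$ and the free variables lie in $\Omega$. Neuron $K$ is active on all of $X$, and neuron $j<K$ is active on cluster $j$. Outside cluster $j$ we have $\eta_j\cdot\xi\le1-\epsilon_0$, and $v_{jd}-v_{j1}$ has a positive lower bound on $\Omega$. By \eqref{eq:cap}, we can fix $\epsilon$ so small that neuron $j$ has negative preactivation at all these points.

Second-layer neuron $\ell$ has preactivation $T(s-\ell+\frac12)+O(1)$ on $X$, with a bound that is uniform on $\Omega$ and independent of $T$. Fix $T$ so large that this is positive on the slabs $k\ge\ell$ and negative on the others.

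By compactness, $\Omega\times B$ lies in one cell $C$ for some closed ball $B$ around $\zeta^*$. On this set, put $E_k(x)=\lambda_{kK}\,w\cdot x+\gamma_k$. For $x$ in slab $k$,
\begin{equation}\label{eq:pred}
f_\theta(x)=\begin{cases}E_k(x),&x\in X_k,\\ E_k(x)+\lambda_{kj}\bigl(A_{j,v_j}(\xi)+\omega_j(s-1)\bigr),&x\text{ in cluster }j.\end{cases}
\end{equation}

\emph{Step 4: the traps.} Let $E_k^*$ be $E_k$ at $\zeta^*$, and write $\bar f(x)=f_\theta(x)-E_k^*(x)$ on slab $k$. Define the weighted error $Q=\Lambda Q_0+Q_1$ by
\[
Q_0=\sum_k\sum_{x\in X_k}\bar f(x)^2+\sum_{j<K}\Bigl[(\bar f(x_{j11})-1)^2+(\bar f(x_j')-1)^2\Bigr],\qquad
Q_1=\sum_{j,k,i}\rho_{jki}\bigl(\bar f(x_{jki})-Y_{jki}\bigr)^2 .
\]
By \eqref{eq:pred}, $Q_0$ vanishes on $\Omega\times B$ exactly where $\zeta=\zeta^*$. Indeed, $E_1=E_1^*$ determines $w$ and $\gamma_1$, and the equations $E_k=E_k^*$ then determine $\lambda_{kK}$ and $\gamma_k$. The last sum gives $v_{j1}=1$ and $\omega_j=0$. Where $\zeta=\zeta^*$, we have $Q_1=W$ by \eqref{eq:W}.

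For each well $D$ from Step 1, let $S=D\times B$, with its boundary in $\mathcal A$ as rim. As $\Lambda\to\infty$, the minimizers of $Q$ on $S$ and on $\partial S$ accumulate only where $Q_0=0$. Hence
\[
\min_SQ\to\min_DW,\qquad\min_{\partial S}Q\to\min_{\partial D}W>\min_DW .
\]
For large $\Lambda$, all these sets satisfy (ii) and have distinct levels.

To verify (i), take any parameter near a point of $S\setminus\partial S$ and apply the following operations. Rescale each second-layer neuron so that $z_k=1$, and then each first-layer neuron so that $U_{1j}=1$. Move the bias of first-layer neuron $K$ into the biases $c_k$, and move the output bias into $c_1$. The rescalings preserve $J$ by positive homogeneity. The last two operations preserve $J$ because first-layer neuron $K$ and second-layer neuron $1$ are active on all of $X$. The composite map is continuous, takes values in $\mathcal A$ and is the identity on $\mathcal A$. It therefore sends a small neighborhood into $S$.

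All traps lie in the compact connected set $\Omega\times B\subset C$. Lemma~\ref{lem:transfer} now gives \eqref{eq:lower} with the stated additional properties.
\end{proof}

\section{Missing Proofs}\label{sec:missing}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Call the compact connected set $\mathcal K$, and normalize $\sum_x\rho_x=1$. Choose $\alpha\in(0,1)$ with $\alpha l_+'(0)+(1-\alpha)l_-'(0)=0$, and put
\[
h=\alpha l_+''(0)+(1-\alpha)l_-''(0)>0,\qquad
\alpha_x=\alpha+\frac{\varepsilon hY_x}{l_-'(0)-l_+'(0)} .
\]
For small $\varepsilon>0$ all $\alpha_x$ lie in $(0,1)$. Let $\theta^\varepsilon$ be $\theta$ with the incoming weights and the bias of the output multiplied by $\varepsilon$. This linear automorphism preserves all gates and multiplies $f_\theta$ by $\varepsilon$. Taylor's formula gives, uniformly on $\mathcal K$,
\begin{equation}\label{eq:taylor}
\sum_x\rho_x\Bigl[\alpha_xl_+(f_{\theta^\varepsilon}(x))+(1-\alpha_x)l_-(f_{\theta^\varepsilon}(x))\Bigr]
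=c_\varepsilon+\frac{\varepsilon^2h}2\bigl(Q(\theta)+o(1)\bigr),
\end{equation}
where $c_\varepsilon$ does not depend on $\theta$.

The conditions (ii) and the relations $q_i<q_j$ are finitely many strict inequalities between minima over fixed compact subsets of $\mathcal K$. They survive uniformly small changes of the function. Fix $\varepsilon$ so that they hold for the left side of \eqref{eq:taylor}.

Approximate the coefficients $\rho_x\alpha_x$ and $\rho_x(1-\alpha_x)$ by nonnegative rationals with sum one and common denominator $N$. The function becomes $L(\theta^\varepsilon)$ for a sample of $N$ copies of points of $X$, with labels $\pm1$. Now move these $N$ inputs independently by sufficiently small amounts. The inequalities persist. Moreover, on a neighborhood of $\mathcal K$, each input has nonzero preactivations and the gates of the point of $X$ it came from. So the image of $\mathcal K$ under $\theta\mapsto\theta^\varepsilon$ lies in one connected component of a cell, and near $\mathcal K$ the value $L(\theta^\varepsilon)$ depends only on $J(\theta)$.

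A minimizer of $L(\theta^\varepsilon)$ over $S_j$ lies off the rim. By (i), every value taken near it is also taken on $S_j$, so it is a local minimum in the full parameter space. The images of these minimizers and of the given point are the required $\theta_1,\dots,\theta_k$ and $\theta_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
For small $\tau>0$ consider
\[
\kappa_0(t_0-1)^2+\sum_{j=1}^R\kappa_j\Bigl[(t_j-1)^2+(\tau^{-j}t_0t_j-1)^2\Bigr].
\]
For $y>0$, the function $(t-1)^2+(yt-1)^2$ has the unique minimizer $t=(1+y)/(1+y^2)\in(0,2)$. Its minimum is $\psi(y)=(y-1)^2/(1+y^2)$, which tends to $1$ as $y\to0$ or $y\to\infty$. Minimizing over $t_1,\dots,t_R$ therefore leaves
\[
\kappa_0(t_0-1)^2+\sum_{j=1}^R\kappa_j\psi(\tau^{-j}t_0).
\]
Put $t_0=\tau^iy$ with $y\in[\frac12,2]$, and let $\tau\to0$. The last expression converges uniformly to $\sum_{j\ne i}\kappa_j+\kappa_i\psi(y)$ if $i\ge1$, and to $\sum_{j\ne0}\kappa_j+\kappa_0(y-1)^2$ if $i=0$. Each limit has its only minimum at $y=1$.

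Fix $\tau$ small enough. Choose $\eta>0$ below all the minimizers $t_j$ that occur for $t_0\in[\tau^R/2,2]$. The boxes $[\tau^i/2,2\tau^i]\times[\eta,2]^R$ are then wells with the required minima. Finally, rescale all variables by a common large factor. This moves the boxes into $(1,\infty)^{R+1}$ and preserves the form of the function.
\end{proof}

\section{Related Work}\label{sec:related}

\textbf{Landscapes inside cells.} The multilinear structure of ReLU networks on cells is studied in \cite{LvB2}. For one hidden layer, \cite{WLP} describes the regularized landscape through convex programs, and \cite{WSG} characterizes local minima of the squared loss for one output, including non-differentiable ones. Ergen and Pilanci \cite{EP} give a convex program for regularized parallel three-layer networks whose branches have no forks, so the hidden convexity of such networks is not new here. Karhadkar et al.\ \cite{KMTM} show that most cells of overparameterized networks have a Jacobian of full rank and hence no bad local minima. Those results concern most cells and widths that depend on $N$, while ours concern every cell and every sample size.

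\textbf{Linear networks.} Moving a local minimum through parameters with the same predictions is a device of Laurent and von Brecht \cite{LvB}, also used in \cite{Liu}. Trager, Kohn and Bruna \cite{TKB} show that linear networks have no bad local minima for all smooth convex losses exactly when their functions fill a linear space. The squared loss is exceptional there, since it stays benign under a rank constraint. Theorems~\ref{thm:pos} and~\ref{thm:neg} give a ReLU counterpart in which there is no such exception.

\textbf{Algebraic constraints and counting.} Alexandr and Mont\'ufar \cite{AM} derive rank constraints on the affine pieces of a ReLU network and on their differences. Finkel, Fu and Wu \cite{FFW} obtain the defining ideal for a class of shallow pattern sets from linear relations and $2\times2$ minors. The determinant in Lemma~\ref{lem:minor} is a constraint of this kind. Bounding the number of critical points by a degree is standard \cite{DHOST,BH}. Weighted rank-one approximation is NP-hard \cite{GG}, and factorized matrix completion can have exponentially many spurious minima \cite{YZLS}. Multiplying local minima by combining independent small examples goes back at least to \cite{AHW}.

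\textbf{Comparisons with our work.} The closest results are Theorem 1 of \cite{Liu} and the corresponding theorem of \cite{He}, which allows any two-piece linear activation. Both are limited to one hidden layer. We give a necessary and sufficient condition at every depth. The spurious minima of \cite{YSJ,He} imitate the best linear model and are beaten by parameters with other activation patterns. Ours are beaten within the same connected component of the same cell.

\section{Conclusions}

Among feedforward ReLU architectures with biases and one output, differentiable local minima are always global in their cells exactly for the tame ones. With two fully connected hidden layers, the number of local minimum values in one cell can be exponential in the number of parameters. The negative results hold on open sets of inputs, but they do not say how likely those sets are under a given data distribution. We have not treated several outputs, minima on cell boundaries, or the sharp count for more than two hidden layers.

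\begin{thebibliography}{99}
\bibitem{AM} Y. Alexandr and G. Mont\'ufar. Constraining the outputs of ReLU neural networks. arXiv:2508.03867, 2025.
\bibitem{AHW} P. Auer, M. Herbster and M. K. Warmuth. Exponentially many local minima for single neurons. In \emph{NIPS}, 1995.
\bibitem{BH} A. Bharadwaj and S. Ho\c{s}ten. Complex critical points of deep linear neural networks. arXiv:2301.12651, 2023.
\bibitem{DHOST} J. Draisma, E. Horobe\c{t}, G. Ottaviani, B. Sturmfels and R. R. Thomas. The Euclidean distance degree of an algebraic variety. \emph{Found. Comput. Math.}, 16:99--149, 2016.
\bibitem{EP} T. Ergen and M. Pilanci. Global optimality beyond two layers: Training deep ReLU networks via convex programs. In \emph{ICML}, 2021.
\bibitem{FFW} B. Finkel, Y. Fu and C. Wu. Canonical activation patterns and ReLU pattern varieties. arXiv:2611.20346, 2026.
\bibitem{GG} N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM J. Matrix Anal. Appl.}, 32:1149--1165, 2011.
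\bibitem{He} F. He, B. Wang and D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. In \emph{ICLR}, 2020.
\bibitem{Heintz} J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoret. Comput. Sci.}, 24:239--277, 1983.
\bibitem{KMTM} K. Karhadkar, M. Murray, H. Tseran and G. Mont\'ufar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510, 2023.
\bibitem{LvB} T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. In \emph{ICML}, 2018.
\bibitem{LvB2} T. Laurent and J. von Brecht. The multilinear structure of ReLU networks. In \emph{ICML}, 2018.
\bibitem{Liu} B. Liu. Understanding global loss landscape of one-hidden-layer ReLU networks, Part 1: Theory. arXiv:2002.04763, 2020.
\bibitem{SS} I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. In \emph{ICML}, 2018.
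\bibitem{TKB} M. Trager, K. Kohn and J. Bruna. Pure and spurious critical points: A geometric study of linear networks. In \emph{ICLR}, 2020.
\bibitem{WLP} Y. Wang, J. Lacotte and M. Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks: An exact characterization of optimal solutions. In \emph{ICLR}, 2022.
\bibitem{WSG} F. Z. Wu, B. \c{S}im\c{s}ek and F. G. Ged. Loss landscape of shallow ReLU-like neural networks: Stationary points, saddle escape, and network embedding. In \emph{ICLR}, 2025.
\bibitem{YZLS} B. Yalcin, H. Zhang, J. Lavaei and S. Sojoudi. Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods. In \emph{AISTATS}, 2022.
\bibitem{YSJ} C. Yun, S. Sra and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. In \emph{ICLR}, 2019.
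\end{thebibliography}

\end{document}
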